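# A SHORT PROOF OF THE COMPLEXITY BOUNDS FOR TROPICAL LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Grigoriev's theorem that a tropical linear system of $m$ rows and $n$ variables, with coefficients in $\{0,\dots,M\}\cup\{\infty\}$, can be solved with complexity polynomial in $M,n,m$. The proof consists of one inequality and one application of the pigeonhole principle, and it needs no prior bound on the size of a solution.

**Keywords.** Tropical linear systems, pseudopolynomial complexity, lifting, tropical rank.

**Subject classification.** 68Q25, 15A80.

## Introduction

Write $\mathbb Z_\infty=\mathbb Z\cup\{\infty\}$. An $(m\times n)$-matrix $A=(a_{i,j})$ over $\mathbb Z_\infty$ defines the *tropical linear system*

$$\mu_i(x):=\min_{1\le j\le n}\{a_{i,j}+x_j\},\qquad 1\le i\le m. \tag{0.1}$$

We call the sums $a_{i,j}+x_j$ the *terms* of row $i$. A vector $x\in\mathbb Z_\infty^n$ *satisfies* row $i$ if at least two terms equal $\mu_i(x)$. If only the $j$-th term does, the row is *violated at column* $j$. A *solution* is a vector other than $(\infty,\dots,\infty)$ that satisfies every row. Adding one integer to all coordinates of a solution gives another solution.

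Throughout, the finite coefficients lie between $0$ and an integer $M\ge2$. We take $n\ge 2$, since one term cannot attain a minimum twice. In particular, a row whose terms are all infinite is satisfied. Adding or comparing $b$-bit integers costs $O(b)$.

Grigoriev (2013, Theorems 1.1 and 2.1) proved that one can find a solution of (0.1), or establish that there is none, with complexity $O(M\cdot\log M\cdot n^2\cdot m^2)$ when all coefficients are finite, and with complexity $O(M\cdot\log(Mn)\cdot n^4\cdot m^2)$ in general. We reprove both theorems without using any outside result.

In Section 1 we treat finite coefficients and obtain the bound $O(M\cdot\log M\cdot n^2\cdot m)$. The algorithm repeatedly adds $1$ to a coordinate at which some row is violated.

In Section 2 we allow infinite coefficients and obtain the bound $O(M\cdot\log(Mn)\cdot n^3\cdot m)$. The algorithm is the same, except that it ignores rows whose minimum exceeds $nM$. If a zero coordinate survives, the coordinates leave a gap of length $M$, and making everything above the gap infinite gives a solution. This completes the proof of the two theorems.

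In Sections 3 and 4 we recover two consequences that Grigoriev derived from the block form built by his algorithm. One is the solution of non-homogeneous systems. The other is the existence of a tropically non-singular $(n\times n)$-submatrix in every insolvable system.

Raising the columns of violated rows is a known method. Akian *et al.* (2012) reduced (0.1) to mean payoff games, for which it is a form of value iteration (cf. Brim *et al.* 2011). Davydow (2017) described the method directly for finite matrices. He used the comparison with non-negative solutions that appears in our Lemma 1.2, together with the rule of stopping once every column has moved. Such a rule also occurs in Cuninghame-Green & Butkovič (2003). Section 1 is therefore only a compact arrangement of known ideas.

For infinite coefficients, the closest earlier proof, and the simplest we know, is the case of order zero of an argument for tropical differential equations in Grigoriev (2017). It also uses steps of size $1$, but it rests on a separate theorem bounding the minimal solution. Our contribution is to make that theorem unnecessary. We compare the two proofs at the end of Section 2.

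We mention that recent preprints give strongly polynomial algorithms for mean payoff games, with much longer proofs and large exponents (see Comin 2026 and its references). Our bounds, like those being reproved, are polynomial in $M$ and not in $\log M$.

## 1. Solving systems whose coefficients are all finite

**Theorem 1.1.** *If all $a_{i,j}$ belong to $\{0,\dots,M\}$, then one can find a solution $x\in\mathbb Z^n$ of (0.1), or establish that there is no solution, with complexity $O(M\cdot\log M\cdot n^2\cdot m)$.*

Suppose that $x\in\mathbb Z^n$ violates row $i$ at column $j$. A *lift* in row $i$ replaces $x_j$ by $x_j+1$. Inequalities between vectors are meant coordinatewise. The following lemma allows infinite coefficients.

**Lemma 1.2.** *Let $x$ be obtained from the zero vector by lifts. Then $x\le y$ for every solution $y\ge0$ of (0.1). In particular, if $x$ has no zero coordinate, then (0.1) has no solution.*

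Proof (of Lemma 1.2). The inequality holds for the zero vector. Suppose that $x\le y$ and that $x$ violates row $i$ at column $j$. If $x_j=y_j$, then for all $l\ne j$

$$a_{i,j}+y_j=a_{i,j}+x_j<a_{i,l}+x_l\le a_{i,l}+y_l,$$

so $y$ also violates row $i$, which is impossible. Hence $x_j+1\le y_j$, and the lift preserves the inequality.

For the last claim, subtract from a solution its smallest coordinate. The result is a solution $y\ge0$ with a zero coordinate, and $x\le y$ forces $x$ to have one too. □

Proof (of Theorem 1.1). Start from $x=0$, and make lifts as long as $x$ has a zero coordinate and violates some row.

While there is a zero coordinate, every row has $\mu_i(x)\le M$. A coordinate about to be lifted therefore satisfies $x_j\le a_{i,j}+x_j=\mu_i(x)\le M$. So there are at most $n(M+1)$ lifts, and each is found by a scan of $A$ at cost $O(mn\log M)$.

If the final vector has a zero coordinate, it violates no row and is a solution. Otherwise there is no solution, by Lemma 1.2. □

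## 2. Solving systems whose coefficients may be infinite

**Theorem 2.1.** *If all $a_{i,j}$ belong to $\{0,\dots,M\}\cup\{\infty\}$, then one can find a solution $x\in\mathbb Z_\infty^n$ of (0.1), or establish that there is none, with complexity $O(M\cdot\log(Mn)\cdot n^3\cdot m)$.*

The loop of Section 1 may now run forever. For the rows $(0,0,\infty)$ and $(0,1,\infty)$, it lifts $x_1$ and $x_2$ in turn while $x_3$ stays zero. The next lemma shows that rows with a large minimum may be left violated.

**Lemma 2.2.** *Suppose that $x\in\mathbb Z^n$, $x\ge0$, has a zero coordinate and satisfies every row with $\mu_i(x)\le nM$. Then there is $h\in\{0,M,\dots,(n-1)M\}$ such that no coordinate of $x$ lies in $(h,h+M]$. For any such $h$, replacing the coordinates greater than $h$ by $\infty$ gives a solution of (0.1).*

Proof (of Lemma 2.2). There are $n$ disjoint intervals $(h,h+M]$ and at most $n-1$ positive coordinates, so one of the intervals contains no coordinate. For such an interval put $J=\{j:x_j\le h\}$. Then $J$ is non-empty, and $x_j>h+M$ for $j\notin J$.

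Consider a row $i$. If $a_{i,j}=\infty$ for all $j\in J$, then after the replacement all its terms are infinite, so it is satisfied. Otherwise $\mu_i(x)\le h+M\le nM$, so by hypothesis the minimum is attained twice at $x$. The terms outside $J$ exceed $h+M$ and do not attain it. Making them infinite leaves the row satisfied. □

Proof (of Theorem 2.1). The algorithm is as follows.

1. Start from $x=0$. As long as $x$ has a zero coordinate and violates a row with $\mu_i(x)\le nM$, make a lift in such a row.
2. If $x$ has no zero coordinate, report that there is no solution. Otherwise output the vector given by Lemma 2.2.

The two answers are correct by Lemmas 1.2 and 2.2, respectively.

A coordinate about to be lifted satisfies $x_j\le\mu_i(x)\le nM$. So there are at most $n(nM+1)$ lifts, and each is found at cost $O(mn\log(Mn))$. Trying all values of $h$ in step 2 costs $O(n^2\log(Mn))$. □

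We now compare this with the earlier proofs. The argument of Grigoriev (2013) uses induction on the rows, a normalization of solutions, a growing set of columns, a reachability graph and a block triangular form. The argument of Grigoriev (2017, Sections 1 and 2 of the arXiv version) is much shorter. For systems (0.1), it makes a coordinate infinite as soon as the coordinate passes $(n-1)M$. To justify that step it

- proves that a minimal solution exists;
- attaches to a solution the graph of its tied terms, and lowers the connected components of this graph one at a time;
- bounds the finite coordinates by summing along paths in the graph.

The routes through energy games (Brim *et al.* 2011) and through the max-atom problem (Bezem *et al.* 2008; Grigoriev & Podolskii 2015) also rely on a bound of this kind, and they need a reduction as well.

In our proof no coordinate becomes infinite during the loop, so the conclusion of insolvability does not depend on the threshold $nM$. The threshold matters only for the one vector that has been computed. There the pigeonhole principle replaces all three steps above.

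The fact that a gap of length $M$ separates the columns is already used in Grigoriev (2013, Lemmas 2.2 and 2.4). Sending part of an iterate to infinity also appears, as a stopping test, in the value iteration of Akian *et al.* (2023). We claim no new speed, since counting the steps of the algorithm of Grigoriev (2017) gives the same bound as Theorem 2.1. Also, the algorithm of Grigoriev (2013) has a property beyond the two theorems that ours lacks: it is polynomial in $\log M$ for fixed $m,n$. Ours makes $M$ lifts on the single row $(0,M)$.

## 3. Solving non-homogeneous systems

A non-homogeneous system has the form

$$\min\{a_{i,1}+x_1,\dots,a_{i,n}+x_n,\ a_i\},\qquad 1\le i\le m. \tag{3.1}$$

Any $x\in\mathbb Z_\infty^n$ for which each minimum is attained at least twice counts as a solution.

**Corollary 3.2.** *If all $a_{i,j}$ and $a_i$ belong to $\{0,\dots,M\}\cup\{\infty\}$, then one can find a solution of (3.1), or establish that there is none, with complexity $O(M\cdot\log(Mn)\cdot n^3\cdot m)$.*

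**Lemma 3.3.** *A coordinate that is infinite in the output of the algorithm of Section 2 is infinite in every solution of (0.1).*

Proof (of Lemma 3.3). Let $x$ be the vector at the end of step 1, and let $h$ and $J$ be as in the proof of Lemma 2.2. Suppose that a solution $y$ has a finite coordinate outside $J$. After adding a constant to $y$, we may assume that $\min_{j\notin J}y_j=h+M$. Let $z\ge0$ agree with $x$ on $J$ and with $y$ elsewhere.

A row with no finite coefficient in $J$ has the same terms at $z$ as at $y$. In any other row, the minimum at $x$ is at most $h+M$ and is attained in two columns of $J$. These columns still attain the minimum at $z$, because the terms outside $J$ are at least $h+M$.

Thus $z$ is a solution, and $x\le z$ by Lemma 1.2. But $z_j=h+M<x_j$ for some $j\notin J$, a contradiction. □

Proof (of Corollary 3.2). Append the column $(a_i)$ to $A$. Solutions of (3.1) correspond to solutions of the enlarged homogeneous system with $x_{n+1}=0$. Run the algorithm on the enlarged system. If it outputs a vector with finite last coordinate, subtract that coordinate from all coordinates. In every other case (3.1) has no solution, by Theorem 2.1 and Lemma 3.3. □

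## 4. Certifying insolvability via the tropical rank

An $(n\times n)$-matrix $B=(b_{j,l})$ is *tropically non-singular* if the minimum of $\sum_j b_{j,\pi(j)}$ over permutations $\pi$ is finite and is attained only once. The existence of the submatrix below is due to Develin *et al.* (2005) for finite coefficients and to Izhakian & Rowen (2009) in general. Here it can be read off from the lifts.

**Corollary 4.1.** *Suppose that (0.1) has no solution, and run the algorithm of Section 2. For each column $j$, let $r(j)$ be the row used in the last lift of $x_j$. Then $r(1),\dots,r(n)$ are distinct, and these rows form a tropically non-singular submatrix of $A$.*

Proof. The final vector $x$ has no zero coordinate, so every column was lifted. Number the columns in the order of their last lifts, and put $c_{j,l}=a_{r(j),l}+x_l$.

Just before the last lift of $x_j$, the $j$-th term of row $r(j)$ was finite and strictly smaller than the others. By integrality, it was still minimal just after that lift. Later $x_j$ stayed fixed, no coordinate decreased, and every $x_l$ with $l>j$ increased. Hence $c_{j,j}$ is finite and

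$$c_{j,j}\le c_{j,l}\quad\text{for all } l,\qquad\qquad c_{j,j}<c_{j,l}\quad\text{for } l>j.$$

If $r(j)=r(l)$ with $j<l$, then $c_{j,j}<c_{j,l}=c_{l,l}\le c_{l,j}=c_{j,j}$, which is absurd. So the rows are distinct.

Every permutation $\pi$ other than the identity has $\pi(j)>j$ for some $j$, and therefore $\sum_j c_{j,\pi(j)}>\sum_j c_{j,j}$. Subtracting $\sum_l x_l$ from both sides gives the same inequality for the entries $a_{r(j),l}$. □
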